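# Optimal CUR Decompositions of Sparse Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CUR decomposition approximates $A$ by a product $CUR$, where $C$ consists of $c$ columns of $A$ and $R$ of $r$ rows. Boutsidis and Woodruff achieved squared error $(1+\varepsilon)\|A-A_k\|_F^2$ with $c,r=O(k/\varepsilon)$ and $\operatorname{rank}(U)=k$. For general matrices, a core $U$ of higher rank does not improve this order.

We show how far it can be improved when every row and column of $A$ has at most $s$ nonzeros. For fixed $s\ge3$ there is a sharp threshold at $\operatorname{rank}(U)=\frac{s^2}{4(s-1)}k$. If the rank is a fixed factor below the threshold, $\Omega(k/\varepsilon)$ columns and rows are necessary in the worst case as $\varepsilon\to0$. If it is a fixed factor above, $O(k)$ suffice even for $\varepsilon=0$. With unrestricted rank and $\varepsilon=0$, the optimal orders of $\min(c,r)$ and $\max(c,r)$ are $ks$ and $ks^2$.

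For matrices of fixed bandwidth and a core of rank $k$, the optimal size is $\Theta(k/\varepsilon^{1/3})$. More generally, we find the optimal order for stencil matrices of any fixed dimension and radius, at every core rank between $k$ and $2k$.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, and let $A_k$ be its SVD truncated to rank $k$. A CUR decomposition replaces the singular vectors by a matrix $C$ of $c$ columns of $A$ and a matrix $R$ of $r$ rows, joined by a core $U\in\mathbb R^{c\times r}$. Its cost is measured by three numbers: $c$, $r$ and $\operatorname{rank}(U)$.

**Definition 1.1.** Let $1\le k<\operatorname{rank}(A)$ and $\varepsilon\ge0$. A CUR decomposition is an *$\varepsilon$-CUR* if
$$\|A-CUR\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2 .$$
We call $A$ *$s$-sparse* if each row and each column has at most $s$ nonzeros. We call it a *$(d,b)$-stencil matrix* if its rows can be labelled by distinct points of $\mathbb Z^d$, and likewise its columns, so that $A_{uv}=0$ whenever $\|u-v\|_\infty>b$. Band matrices are the case $d=1$.

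Boutsidis and Woodruff [1] construct an $\varepsilon$-CUR with $c,r=O(k/\varepsilon)$ and $\operatorname{rank}(U)=k$, which is the best order for all three numbers at once. Their main algorithm is designed for sparse inputs. Their hard instance, however, has rows and columns whose numbers of nonzeros grow with $1/\varepsilon$. This leaves three questions.

1. **Sparse CUR:** Are $k/\varepsilon$ columns and rows necessary for $s$-sparse matrices when $s$ is a constant?
2. **Rank of the core:** On such matrices, can a larger $\operatorname{rank}(U)$ reduce $c$ and $r$, and how much larger must it be?
3. **Band and stencil CUR:** What is the optimal size when the nonzeros follow a grid?

The first answer is yes for a core of rank $k$, already at $s=3$. But the three parameters can no longer be minimized together, and the dependence on $\varepsilon$ disappears at an explicit value of $\operatorname{rank}(U)/k$. On grids, the exponent of $1/\varepsilon$ is below one even at rank $k$.

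### 1.1. Outline

Sections 1.2 and 1.3 present the results and the ideas behind them. Section 2 compares them with earlier work. Section 3 collects known tools, and Section 4 develops new ones. Sections 5 and 6 prove the upper bounds for sparse and stencil matrices, respectively. Section 7 proves the lower bounds.

### 1.2. Summary of contributions

For $s\ge3$, put
$$\alpha_s=\frac{s^2}{4(s-1)} .$$
Our main result is that $\alpha_sk$ is the critical rank of the core.

**Theorem 1.2** (Theorems 5.1(a) and 7.1). *Let $s\ge3$, $k\ge1$ and $0<\delta<1$.*

*(a) Every $s$-sparse matrix has a $0$-CUR with $\operatorname{rank}(U)\le\lceil(1+\delta)\alpha_sk\rceil$ and $c,r\le k\,s^{16/\delta+8}$.*

*(b) For every $0<\varepsilon\le\delta/3$ there is an $s$-sparse $0/1$ matrix on which every $\varepsilon$-CUR with $\operatorname{rank}(U)\le(1-\delta)\alpha_sk$ has $c,r\ge 2\delta^2k/(9\varepsilon)$.*

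For example, $\alpha_3=9/8$. Thus $3$-sparse matrices can require $\Omega(k/\varepsilon)$ columns and rows at rank $\lfloor1.12k\rfloor$, while $O(k)$ always suffice at rank $\lceil1.13k\rceil$. By [1], the order $k/\varepsilon$ in (b) is tight.

If the rank is unrestricted, we also determine the dependence on $s$. One side of the decomposition is then more expensive than the other.

**Theorem 1.3** (Theorems 5.1(b) and 7.2). *Let $s\ge3$ and $k\ge1$. Every $s$-sparse matrix has a $0$-CUR with $c\le2ks$ and $r\le2ks^2$. Conversely, there are $\varepsilon_0=\varepsilon_0(s,k)>0$ and an $s$-sparse $0/1$ matrix on which every $\varepsilon_0$-CUR has $\min(c,r)\ge ks/4$ and $c+r\ge ks^2/40$.*

For stencil matrices we obtain the tradeoff between size, rank and accuracy. For $x\ge16$, let $\ell_1(x)=1$, and let $\ell_d(x)=\ln x/\ln\ln x$ when $d\ge2$. Define
$$\Lambda=\min\Bigg\{\Big(\frac{\ell_d(1/\varepsilon)^d}{\varepsilon}\Big)^{1/(d+2)},\ \sqrt{\frac kp}\Bigg\},\tag{1}$$
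where the second term is infinite if $p=0$.

**Theorem 1.4** (Theorems 6.1 and 7.3). *Fix integers $d,b\ge1$. Let $0<\varepsilon\le1/16$, and let $0\le p\le k$ be an integer. For $(d,b)$-stencil matrices, $\Theta(k\Lambda^d)$ columns and rows are sufficient, and in the worst case necessary, for an $\varepsilon$-CUR with $\operatorname{rank}(U)\le k+p$. The constants depend only on $d$ and $b$.*

At rank $k$, the optimal sizes for tridiagonal matrices and for five-point stencils are therefore
$$\Theta\Big(\frac{k}{\varepsilon^{1/3}}\Big)\qquad\text{and}\qquad\Theta\Big(\frac{k}{\sqrt\varepsilon}\cdot\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).$$
The pattern of a $2$-sparse matrix is a union of paths and cycles. Folding the cycles shows that it is a $(1,2)$-stencil matrix. Hence three is the smallest sparsity at which a core of rank $k$ forces size $\Omega(k/\varepsilon)$.

### 1.3. Overview of techniques

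Write $M=A^TA$. For an index set $S$, let $M_S$ agree with $M$ on $S\times S$ and vanish elsewhere. A few columns of a sparse matrix meet only a few rows. The problem thus becomes one of finding a small $S$ for which $M_S$ retains the leading eigenvalues of $M$.

#### 1.3.1. The primitive: local norms

A *distance adapted to $M$* is a pseudometric on the columns, with values in $\{0,1,\dots,\infty\}$, such that $M_{uv}=0$ whenever $\operatorname{dist}(u,v)\ge2$. Let $\mathcal B(u,L)$ be the set of columns within distance $L$ of column $u$. For a set $T$ of columns, put
$$\operatorname{loc}_L(T)=\max_u\|M_{T\cap\mathcal B(u,L)}\|_2 .$$
Our primitive is an inequality of the form
$$\|M_T\|_2\le\beta\operatorname{loc}_L(T)\quad\text{for all }T,\qquad\beta\ge1.\tag{2}$$
We show that, under (2), a core of rank slightly above $\beta k$ makes up for everything that is lost by selecting balls. For $s$-sparse matrices, (2) holds with $\beta\to\alpha_s$ as $L\to\infty$. On grids it holds with $\beta=1+O(L^{-2})$.

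#### 1.3.2. A proto-algorithm

> **Algorithm 1: greedy selection of balls**
>
> **Input:** $A$, an adapted distance, and integers $q,L\ge1$.
>
> 1. **Construct $C$.** Let $T_0$ contain all columns. For $i=1,\dots,q$, choose a column $u_i$ maximizing $\|M_{Q_i}\|_2$, where $Q_i=T_{i-1}\cap\mathcal B(u_i,L)$, and set $T_i=T_{i-1}\setminus\mathcal B(u_i,L+1)$. Keep the columns in $S=\bigcup_i\mathcal B(u_i,2L+1)$.
> 2. **Construct $R$.** Keep the rows in which $C$ is nonzero.
> 3. **Construct $U$.** Let $W$ be the intersection of these rows and columns, and set $U=(W_q)^\dagger$, where $W_q$ is the SVD of $W$ truncated to rank at most $q$.

#### 1.3.3. Hard instances

The top singular direction of an $s$-regular Ramanujan graph captures squared norm $s^2$. A direction with small support captures at most about $4(s-1)$. The ratio of these numbers is $\alpha_s$.

On a grid of side $L$, restricting a vector to half of the points costs a fraction of order $L^{-2}$ of the top eigenvalue, while the tail has mass about $L^d$. This suggests $\varepsilon\approx L^{-d-2}$. For $d\ge2$ we keep that cost while making most entries very small, which produces the logarithmic factor in (1).

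## 2. Related work

Drineas, Mahoney and Muthukrishnan [2] gave the first relative-error CUR, and Wang and Zhang [3] reduced its size. Boutsidis and Woodruff [1] reached $O(k/\varepsilon)$ on both sides. Song, Woodruff and Zhong [4] later gave faster constructions and extensions to tensors. The bound of [1] is the one quoted in the recent survey [5].

The $\Omega(k/\varepsilon)$ lower bounds go back to Deshpande and Vempala [6]; see also [1, 7, 8], and [9] for further lower bounds on column approximation. Like those of [1, 6, 7, 8], our hard instances repeat one block along the diagonal. Their blocks consist of many nearly parallel columns, which is impossible at constant sparsity.

| Matrices | Bound on $\operatorname{rank}(U)$ | Optimal $\max(c,r)$ | Reference |
|---|---|---|---|
| all | any bound $\ge k$ | $\Theta(k/\varepsilon)$ | [1] |
| $s$-sparse | from $k$ to $(1-\delta)\alpha_sk$ | $\Theta_\delta(k/\varepsilon)$ | Thm 1.2 and [1] |
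| $s$-sparse | $\lceil(1+\delta)\alpha_sk\rceil$ | $\Theta_{s,\delta}(k)$ | Thm 1.2 |
| $s$-sparse, $\varepsilon\le\varepsilon_0(s,k)$ | none | $\Theta(ks^2)$ | Thm 1.3 |
| $(d,b)$-stencil | $k+p\le2k$ | $\Theta_{d,b}(k\Lambda^d)$ | Thm 1.4 |

*Table 1. Worst-case size of an $\varepsilon$-CUR for small $\varepsilon$. Here $s\ge3$.*

Berry, Pulatova and Stewart [10] compute column and row approximations of sparse matrices, and Zhang, Zha and Simon [11] study approximations with sparse factors. Closest to our setting, Woodruff and Yasuda [12] take the SVD of a submatrix formed by heavy rows and columns. Their Frobenius guarantee compares with the best approximation that has sparse factors, and the side of their submatrix is linear in $1/\varepsilon$. Our benchmark is $A_k$ itself. We know of no earlier tight CUR bounds for the classes in Definition 1.1.

Several of our ingredients come from other areas:

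- The truncated core is that of pseudoskeleton approximation [13].
- Smooth cutoffs with a second-order error are the IMS localization method [14]. Chandler-Wilde, Chonchaiya and Lindner [15] use optimized weights to localize spectra of band operators.
- Inequalities like (2) appear in coarse geometry as operator norm localization [16].
- Lemma 4.3 is a bound of Alon–Boppana type. Its proof adapts the Chebyshev argument for the diameter of Ramanujan graphs [17].
- Lemma 4.5 refines the usual decay estimates for inverses of sparse matrices [18].

## 3. Tools from existing literature

### 3.1. Projections and the truncated core

Eigenvalues are listed in decreasing order. For a positive semidefinite matrix $X$ we pad the list with zeros and put $\Phi_q(X)=\sum_{j\le q}\lambda_j(X)$. Throughout,
$$\tau=\|A-A_k\|_F^2=\operatorname{tr}M-\Phi_k(M)>0 .$$
We use interlacing, Weyl's inequalities and Ky Fan's maximum principle without comment.

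Let $P$, $P_C$ and $P_R$ be the orthogonal projectors onto the column space of $CUR$, the column space of $C$, and the row space of $R$. By Pythagoras' theorem, every $\varepsilon$-CUR satisfies
$$\|PA\|_F^2\ge\Phi_k(M)-\varepsilon\tau,\qquad\|P_CAP_R\|_F^2\ge\Phi_k(M)-\varepsilon\tau.\tag{3}$$

**Lemma 3.1.** *Apply steps 2 and 3 of Algorithm 1 to any column set $S$. Then $\operatorname{rank}(U)\le q$, and the result is an $\varepsilon$-CUR whenever $\Phi_q(M_S)\ge\Phi_k(M)-\varepsilon\tau$. If $q\ge|S|$, then $CUR=P_CA$.*

*Proof.* The matrix $C$ is $W$ padded with zero rows. Hence $CUR=P'A$, where $P'$ projects onto the column space of the rank-$q$ truncation of $C$. The squared error is $\operatorname{tr}M-\|P'A\|_F^2$, and $\|P'A\|_F^2\ge\|P'C\|_F^2=\Phi_q(M_S)$. ∎

### 3.2. Smooth windows

A *layering* is an integer function $h$ on the columns such that $|h(u)-h(v)|\le1$ whenever $M_{uv}\ne0$. Let $E_T^h$ keep only those entries of $M_T$ for which $h(u)\ne h(v)$. Conjugation by $\operatorname{diag}((-1)^{h(u)})$ turns $M_T$ into $M_T-2E_T^h$, so
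$$E_T^h\preceq M_T/2.\tag{4}$$

**Lemma 3.2.** *For every layering $h$, column set $T$ and integer $L\ge1$, there is $T'\subseteq T$ on which $h$ varies by at most $L$, such that*
$$\|M_T\|_2\le\|M_{T'}\|_2+5L^{-2}\|E_T^h\|_2\qquad\text{and}\qquad\|M_T\|_2\le(1+3L^{-2})\|M_{T'}\|_2 .$$

*Proof.* Let $g(j)=\sqrt{2/(L+2)}\,\sin\frac{\pi j}{L+2}$ for $1\le j\le L+1$, and $g(j)=0$ otherwise. Then $\sum_jg(j)^2=1$ and $\sum_jg(j)g(j+1)=\cos\frac\pi{L+2}$. The matrices $G_a=\operatorname{diag}(g(h(u)-a))$, $a\in\mathbb Z$, satisfy
$$\sum_aG_a^2=I,\qquad M_T=\sum_aG_aM_TG_a+\Big(1-\cos\frac\pi{L+2}\Big)E_T^h .$$
Among the intersections of $T$ with the supports of the $G_a$, let $T'$ maximize $\|M_{T'}\|_2$. Then
$$\|M_T\|_2\le\|M_{T'}\|_2+5(L+2)^{-2}\lambda_1(E_T^h).$$
This gives the first bound. For the second, insert (4) and rearrange. ∎

### 3.3. Graphs

**Lemma 3.3.** *Let $s\ge3$.*

*(a) For each $j\ge0$ there is an $s$-regular bipartite graph with $s2^j$ vertices per side whose biadjacency matrix has second singular value at most $2\sqrt{s-1}$.*

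*(b) There are $s$-regular bipartite graphs of arbitrarily large girth.*

*(c) The adjacency matrix of a forest of maximum degree at most $s$ has norm at most $2\sqrt{s-1}$.*

Part (a) is the construction of Marcus, Spielman and Srivastava [19] by repeated $2$-lifts of $K_{s,s}$. Part (b) follows from Erdős and Sachs [20] by taking a bipartite double cover. For (c), root each tree at a leaf and sum $2|x_ux_v|\le x_u^2/\sqrt{s-1}+\sqrt{s-1}\,x_v^2$ over all parents $u$ and children $v$.

## 4. New column subset selection tools

### 4.1. Greedy selection of balls

**Lemma 4.1.** *In Algorithm 1, put $T=T_q$ and $\mu=\|M_{Q_q}\|_2$. Then $\operatorname{loc}_L(T)\le\mu\le\lambda_q(M_S)$. Moreover, there is a layering $h$, taking equal values on columns at distance zero, such that for all $j\le n$,*
$$\lambda_j(M)\le\max\{\lambda_j(M_S),\|M_T\|_2\}+2L^{-2}\lambda_1(E_T^h).$$

*Proof.* The sets $T_i$ decrease, so the greedy rule gives $\operatorname{loc}_L(T)\le\mu\le\|M_{Q_i}\|_2$ for all $i$. Different sets $Q_i$ are at distance at least two. They therefore index a block diagonal principal submatrix of $M_S$ with $q$ blocks of norm at least $\mu$. Hence $\lambda_q(M_S)\ge\mu$.

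Let $h(u)$ be $\min_i\operatorname{dist}(u,u_i)-L-2$, clipped to $[0,L]$, and put
$$G_0=\operatorname{diag}\Big(\cos\frac{\pi h(u)}{2L}\Big),\qquad G_1=\operatorname{diag}\Big(\sin\frac{\pi h(u)}{2L}\Big).$$
The matrix $G_0$ vanishes outside $S$, and $G_1$ vanishes outside $T$. If $M_{uv}\neq0$ and $h(u)\ne h(v)$, then both $u$ and $v$ lie in $T$. Thus, for $a=\max\{\lambda_j(M_S),\|M_T\|_2\}$,
$$M-aI=G_0(M_S-aI)G_0+G_1(M_T-aI)G_1+\Big(1-\cos\frac\pi{2L}\Big)E_T^h .$$
The first term has at most $j-1$ positive eigenvalues, and the second is negative semidefinite. Finally, $1-\cos\frac{\pi}{2L}\le2L^{-2}$, and $\lambda_1(E_T^h)\ge0$ because $E_T^h$ has trace zero. ∎

**Corollary 4.2.** *If (2) holds and $q\ge k$, then for some $\mu\in[0,\lambda_q(M)]$,*
$$\Phi_q(M_S)\ge\Phi_k(M)+\big(q-\beta(1+L^{-2})k\big)\mu .$$

*Proof.* We have $\|M_T\|_2\le\beta\mu$, and $\lambda_j(M_S)\ge\mu$ for $j\le q$. Lemma 4.1 and (4) give
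$$\lambda_j(M)\le\lambda_j(M_S)+(\beta-1+\beta L^{-2})\mu\qquad(j\le k).$$
Sum over $j$, and use $\Phi_q(M_S)\ge\Phi_k(M_S)+(q-k)\mu$. ∎

### 4.2. Local norms of sparse matrices

The next lemma makes no assumption on the signs or magnitudes of the entries.

**Lemma 4.3.** *Let $A$ be $s$-sparse, with $s\ge3$. Join two columns if both are nonzero in a common row, and use the resulting graph distance. Then (2) holds with $\beta=12^{1/(2L)}\alpha_s$.*

*Proof.* Let $A'$ consist of the columns in $T$, and put
$$H=\begin{pmatrix}0&A'\\A'^T&0\end{pmatrix},\qquad\sigma=\operatorname{loc}_L(T)^{1/2}.$$
If $\sigma=0$ then $H=0$, so assume $\sigma>0$. The graph of $H$ is bipartite, with degrees at most $s$. For a vertex $x$, let $N_x$ be the set of vertices within $2L$ steps of $x$. Then
$$|N_x|\le1+s\sum_{j<2L}(s-1)^j\le3(s-1)^{2L}.$$
The columns in $N_x$, if any, lie in one ball $\mathcal B(u,L)$: take $u=x$ if $x$ is a column, and a neighbor of $x$ otherwise. Hence $\|H_{N_x}\|_2\le\sigma$.

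Let $\mathcal T$ be the Chebyshev polynomial of degree $2L$. Walks of length at most $2L$ from $x$ stay in $N_x$, so
$$\mathcal T(H/\sigma)e_x=\mathcal T(H_{N_x}/\sigma)e_x .$$
This vector is supported on $N_x$ and has Euclidean norm at most one. Its $\ell_1$ norm is therefore at most $\sqrt3(s-1)^L$. The spectral norm of a symmetric matrix is at most its largest absolute column sum, so $\|\mathcal T(H/\sigma)\|_2\le\sqrt3(s-1)^L$.

Write $\|H\|_2=\sigma\cosh y$ with $y\ge0$. Then $\cosh(2Ly)\le\sqrt3(s-1)^L$, which gives $e^y\le12^{1/(4L)}\sqrt{s-1}$. Consequently
$$\cosh y\le12^{1/(4L)}\frac{s}{2\sqrt{s-1}}.$$
Since $\|M_T\|_2=\|H\|_2^2$, squaring finishes the proof. ∎

### 4.3. Columns of large norm

Fix an adapted distance whose balls of radius $j$ have at most $V(j)$ columns, and put $D=V(1)$.

**Lemma 4.4.** *There is a set $Z$ of at most $Dk$ columns such that $\sum_{u\notin Z}M_{uu}\le D\tau$.*

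*Proof.* Greedy coloring splits the columns into $D$ classes, on each of which $M$ is diagonal. Put the $k$ longest columns of each class into $Z$, or the whole class if it is smaller. By interlacing, the remaining diagonal entries of each class sum to at most $\tau$. ∎

**Lemma 4.5.** *Let $0<\theta\le\lambda_k(M)$, and let $\rho\ge1$ be an integer. There is a column set $S$ with*
$$|S|\le(Dk+2D^2\tau/\theta)\,V(3\rho),\qquad\Phi_k(M_S)\ge\Phi_k(M)-k\theta\rho^{-2\rho}.$$

*Proof.* Put $w=\theta/(2D)$, and define
$$F=\Big\{u:\sum_{v\in\mathcal B(u,\rho)}M_{vv}>w\Big\},\qquad S=\bigcup_{u\in F}\mathcal B(u,\rho).$$
Take a maximal disjoint family of balls of radius $\rho$ centered in $F$. By Lemma 4.4, at most $Dk$ of them meet $Z$, and at most $D\tau/w$ do not. The balls of radius $3\rho$ with the same centers cover $S$. This proves the size bound.

Let $\widetilde M$ be $M$ with the rows in $F$ set to zero. Since $|M_{uv}|\le(M_{uu}+M_{vv})/2$, its entries have absolute value at most $w$. Hence $\|\widetilde M\|_2\le Dw=\theta/2$. Let $x$ be a unit eigenvector of $M$ with eigenvalue $\lambda\ge\theta$, and let $x_F$ be its restriction to $F$. Then $x=x_F+\widetilde Mx/\lambda$, so
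$$x=\sum_{j\ge0}(\widetilde M/\lambda)^jx_F.\tag{5}$$

Let $u\notin S$ and $v\in F$. The entry $(\widetilde M^j)_{uv}$ is a sum over walks from $u$ to $v$, and it vanishes for $j\le\rho$. In a walk of nonzero weight, let $(a_i,b_i)$ be the first step that reaches distance $i$ from $u$, for $i=1,\dots,\rho$. The $a_i$ are distinct, the $b_i$ are distinct, and all lie in $\mathcal B(u,\rho)$. As $u\notin F$,
$$\sum_{i=1}^{\rho}|M_{a_ib_i}|\le\frac12\sum_{i=1}^\rho(M_{a_ia_i}+M_{b_ib_i})\le w .$$
By the arithmetic–geometric mean inequality, these $\rho$ factors have product at most $(w/\rho)^\rho$. So the whole walk has absolute weight at most $w^j\rho^{-\rho}$.

At most $D^j$ such walks start at a given column, and at most $D^j$ end there. The block of $\widetilde M^j$ with rows outside $S$ and columns in $F$ therefore has norm at most $(\theta/2)^j\rho^{-\rho}$. By (5), the vector $y=x-x_S$ satisfies $\|y\|\le(\theta/(2\lambda\rho))^\rho$. Hence
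$$x^TMx-x^TM_Sx=2\lambda\|y\|^2-y^TMy\le\theta\rho^{-2\rho}.$$
Sum this over $k$ orthonormal leading eigenvectors of $M$. ∎

## 5. CUR for $s$-sparse matrices

### 5.1. Algorithm description and running time

We use two constructions. The first is Algorithm 1 with the distance of Lemma 4.3 and
$$q=\lceil(1+\delta)\alpha_sk\rceil,\qquad L=\lceil4/\delta\rceil .$$
The second selects the $2ks$ longest columns, or all nonzero columns if there are fewer. It then applies steps 2 and 3 with $q=2ks$.

Algorithm 1 evaluates at most $qn$ spectral norms and one truncated SVD. Both constructions are thus deterministic and take polynomial time, with the SVD treated as an exact operation as in [1].

### 5.2. Error bounds

**Theorem 5.1.** *Let $A$ be $s$-sparse, with $s\ge3$, and let $0<\delta<1$.*

*(a) The first construction gives a $0$-CUR with $\operatorname{rank}(U)\le\lceil(1+\delta)\alpha_sk\rceil$ and $c,r\le ks^{16/\delta+8}$.*

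*(b) The second gives a $0$-CUR with $c\le2ks$ and $r\le2ks^2$.*

*Proof of (a).* Since $L\ge4$,
$$12^{1/(2L)}(1+L^{-2})\le e^{2/L}\le e^{\delta/2}\le1+\delta .$$
Lemma 4.3 and Corollary 4.2 give $\Phi_q(M_S)\ge\Phi_k(M)$, so Lemma 3.1 applies with $\varepsilon=0$. A ball of radius $j$ has at most $s^{2j}$ columns, and $q\le sk$. Thus $c\le ks^{4L+3}$ and $r\le sc\le ks^{4L+4}$.

*Proof of (b).* We may assume that $A$ has more than $2ks$ nonzero columns. By Cauchy–Schwarz, any matrix $X$ with at most $s$ nonzeros per row satisfies
$$\|X\|_2^2\le s\max_j\|Xe_j\|^2.\tag{6}$$
Let $\mu>0$ be the smallest squared norm of a selected column. The residual $A-P_CA$ vanishes on the selected columns. Applying (6) to the other columns of $A$ gives $\|A-P_CA\|_2^2\le s\mu$. Since $M=A^TP_CA+(A-P_CA)^T(A-P_CA)$,
$$\sum_{j\le k}\sigma_j^2(P_CA)\ge\Phi_k(M)-ks\mu .$$

Let $\widehat C$ be $C$ with its columns normalized. Then $\|\widehat C\|_F^2=2ks$, and $\|\widehat C\|_2^2\le s$ by (6). Also $(P_CA)(P_CA)^T\succeq CC^T\succeq\mu\widehat C\widehat C^T$. Therefore
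$$\sum_{j>k}\sigma_j^2(P_CA)\ge\mu(2ks-ks).$$
Adding the two bounds gives $\|P_CA\|_F^2\ge\Phi_k(M)$. By Lemma 3.1, $CUR=P_CA$. Finally, $r\le sc$. ∎

## 6. CUR for band and stencil matrices

Constants in this section depend only on $d$ and $b$.

### 6.1. Algorithm description and running time

For a $(d,b)$-stencil matrix, the functions $h_i(u)=\lfloor u_i/(2b)\rfloor$, $1\le i\le d$, are layerings. The distance $\max_i|h_i(u)-h_i(v)|$ is adapted, with $V(j)=(2b(2j+1))^d$.

We use Algorithm 1 with this distance, with two exceptions at rank $k$. If $d\ge2$ and $\lambda_k(M)$ is large, we take the set of Lemma 4.5 instead. If $d=1$, we first contract the stretches that contain long columns. In every case, steps 2 and 3 produce $R$ and $U$, with $r\le(2b+1)^dc$. The constructions are again deterministic and take polynomial time.

### 6.2. Error bounds

**Theorem 6.1.** *For $0<\varepsilon\le1/16$ and an integer $0\le p\le k$, every $(d,b)$-stencil matrix has an $\varepsilon$-CUR with $\operatorname{rank}(U)\le k+p$ and $c,r=O(k\Lambda^d)$.*

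#### 6.2.1. Intermediate results

Applying Lemma 3.2 to $h_1,\dots,h_d$ in turn proves (2) with $\beta=(1+3L^{-2})^d$. Put $\kappa=4^{d+1}$, so that $\beta(1+L^{-2})\le1+\kappa L^{-2}$. By Corollary 4.2, Algorithm 1 returns $O(qL^d)$ columns with
$$\Phi_q(M_S)\ge\Phi_k(M)+\big(q-k-\kappa kL^{-2}\big)\mu,\qquad0\le\mu\le\lambda_q(M).\tag{7}$$

**Lemma 6.2.** *Let $d\ge2$ and $L=\lceil(\ell_d(1/\varepsilon)^d/\varepsilon)^{1/(d+2)}\rceil$. Some set $S$ of $O(kL^d)$ columns satisfies $\Phi_k(M_S)\ge\Phi_k(M)-\varepsilon\tau$.*

*Proof.* Put $\theta=\varepsilon\tau L^2/(\kappa k)$. If $\lambda_k(M)<\theta$, apply (7) with $q=k$.

Otherwise, let $\rho$ be the least positive integer with $\rho^\rho\ge L$. Then $\rho\le L$ and $\rho=O(\ell_d(1/\varepsilon))$. The set of Lemma 4.5 loses at most $k\theta/L^2\le\varepsilon\tau$, and its size is
$$O\Big(k\rho^d+\frac{k\rho^d}{\varepsilon L^2}\Big)=O(kL^d).\qquad∎$$

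In one dimension the logarithm can be avoided.

**Lemma 6.3.** *Let $d=1$. Some set $S$ of $O(k/\varepsilon^{1/3})$ columns satisfies $\Phi_k(M_S)\ge\Phi_k(M)-\varepsilon\tau$.*

*Proof.* Here $D=6b$. Put $L=\lceil(7D/\varepsilon)^{1/3}\rceil$ and $\theta=\tau/(kL)$. Call column $u$ *long* if $M_{uu}>\theta$. By Lemma 4.4 there are at most $2DkL$ long columns.

Call an integer $a$ *closed* if some long column $u$ has $h_1(u)\in\{a,a+1\}$. Define $\varphi:\mathbb Z\to\mathbb Z$ by $\varphi(0)=0$, with $\varphi(a+1)-\varphi(a)$ equal to $0$ for closed $a$ and to $1$ otherwise. Then $h'=\varphi\circ h_1$ is a layering. Run Algorithm 1 with $q=k$ and the distance $|h'(u)-h'(v)|$.

If $M_{uv}\ne0$ and $h'(u)\ne h'(v)$, then neither column is long, so $|M_{uv}|\le\theta$. Hence both $E_T^{h'}$ and the matrix $E_T^h$ of Lemma 4.1 have norm at most $D\theta$. The first bound of Lemma 3.2 gives $\|M_T\|_2\le\mu+5D\theta/L^2$. Lemma 4.1 then gives
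$$\lambda_j(M)\le\lambda_j(M_S)+7D\theta/L^2\qquad(j\le k).$$
The total loss is at most $7D\tau/L^3\le\varepsilon\tau$.

On $S$, the function $h'$ takes at most $k(4L+3)$ values. At most $4DkL$ integers are closed, so $h_1$ takes at most $k(4L+3)+4DkL$ values on $S$. Each value accounts for at most $2b$ columns. ∎

#### 6.2.2. Proof of Theorem 6.1

If the first term attains the minimum in (1), combine Lemma 6.2 or 6.3 with Lemma 3.1. Otherwise $p\ge1$. Take $q=k+p$ and $L=\lceil\sqrt{\kappa k/p}\,\rceil$ in (7). Lemma 3.1 gives a $0$-CUR with $c,r=O(k(k/p)^{d/2})$. ∎

## 7. Lower bounds

In each construction, $A$ is block diagonal with $k$ copies of one matrix $B$. We write $J$ for the set of rows in which $C$ is nonzero. The column space of $CUR$ is supported on $J$, whatever $U$ and $R$ are.

### 7.1. Below the threshold

**Theorem 7.1.** *Let $s\ge3$, $k\ge1$, $0<\delta<1$ and $0<\varepsilon\le\delta/3$. There is an $s$-sparse $0/1$ matrix on which every $\varepsilon$-CUR with $\operatorname{rank}(U)\le(1-\delta)\alpha_sk$ has $c,r\ge2\delta^2k/(9\varepsilon)$.*

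*Proof.* Choose $j\ge1$ so that $z=2^j\varepsilon/\delta$ lies in $(1/3,2/3]$. Let $B$ be the biadjacency matrix of Lemma 3.3(a), divided by $s$; scaling does not affect the claim. Then $\Phi_k(M)=k$ and $\tau=k(2^j-1)$.

Let $\Pi$ project onto the vectors that are constant on each block. Its diagonal entries equal $1/(s2^j)$, and $AA^T\preceq\alpha_s^{-1}I+\Pi$. The projector $P$ in (3) has rank at most $(1-\delta)\alpha_sk$, and its range is supported on $|J|\le sc$ coordinates. Thus
$$k-\varepsilon k2^j\le\operatorname{tr}(PAA^T)\le(1-\delta)k+c/2^j .$$
It follows that
$$c\ge\frac{\delta^2k}{\varepsilon}\,z(1-z)\ge\frac{2\delta^2k}{9\varepsilon}.$$
The same argument for $A^T$ bounds $r$. ∎

The choice $\delta=(1-2/s)^2$ corresponds to $\operatorname{rank}(U)\le k$.

### 7.2. Cores of unrestricted rank

**Theorem 7.2.** *For $s\ge3$ and $k\ge1$, there are $\varepsilon_0>0$ and an $s$-sparse $0/1$ matrix on which every $\varepsilon_0$-CUR has $c,r\ge ks/4$ and $c+r\ge ks^2/40$.*

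*Proof.* Let $B$ be the biadjacency matrix of an $s$-regular bipartite graph of girth greater than $ks^5$. In the graph of $A$, any set of at most $ks^2$ vertices, together with all vertices within two steps of it, induces a forest. Take $\varepsilon_0=1/\tau$. Since $\Phi_k(M)=ks^2$, (3) gives
$$\|P_CAP_R\|_F^2\ge ks^2-1.\tag{8}$$

If $c\le ks^2$, the rows of $A$ indexed by $J$ have the pattern of a forest. Lemma 3.3(c) then gives
$$\|P_CA\|_2^2\le4(s-1).\tag{9}$$
By (8), $4(s-1)c\ge ks^2-1\ge ks(s-1)$. So $c\ge ks/4$ in every case, and likewise $r\ge ks/4$.

For the last claim, assume $c+r\le ks^2$ and that no index is selected twice. Call a row *shared* if it meets at least two selected columns. If $e$ edges join selected columns to shared rows, then there are at most $e/2$ shared rows. These edges form a forest, so $e\le c+e/2$, that is, $e\le2c$.

Hence at most $4c/s$ selected columns meet more than $s/2$ shared rows. Delete them to obtain $C'$. Each remaining column has at least $s/2$ rows to itself, so $C'^TC'\succeq(s/2)I$. Construct $R'$ in the same way.

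The projector $P_C-P_{C'}$ has rank at most $4c/s$, so (9) gives $\|(P_C-P_{C'})A\|_F^2\le16c$. Together with the corresponding bound for rows, this yields
$$\|P_CAP_R\|_F^2\le16(c+r)+\|P_{C'}AP_{R'}\|_F^2\le16(c+r)+\frac4{s^2}\|C'^TAR'^T\|_F^2 .$$

The matrix $C'^TAR'^T$ is a submatrix of $A^TAA^T$, which counts walks of length three. An entry is $2s-1$ for adjacent vertices, $1$ for vertices at distance three, and $0$ otherwise. At most $c+r$ pairs of selected vertices are adjacent.

At most $s(c+r)$ pairs are at distance three. To see this, root the forest induced by the selected vertices and their neighbors. From one of its ends, a path of length three begins with two steps toward the root, and there are at most $s$ choices for the last step.

Therefore $\|C'^TAR'^T\|_F^2\le(4s^2+s)(c+r)$, and $\|P_CAP_R\|_F^2\le34(c+r)$. Since $ks^2-1\ge8ks^2/9$, (8) gives $c+r\ge ks^2/40$. ∎

### 7.3. Band and stencil matrices

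Constants in this subsection depend only on $d$.

**Theorem 7.3.** *For $0<\varepsilon\le1/16$ and an integer $0\le p\le k$, there is a symmetric positive definite matrix with the nearest-neighbor pattern of $\mathbb Z^d$ on which every $\varepsilon$-CUR with $\operatorname{rank}(U)\le k+p$ has $c,r=\Omega(k\Lambda^d)$.*

The following lemma supplies the block. We first deduce the theorem from it.

**Lemma 7.4.** *There are constants $K,L_0$ such that, for every real $L\ge L_0$, there is a symmetric positive definite, entrywise nonnegative matrix $B$ of order $n_0\ge(L/2)^d$, with the nearest-neighbor pattern of a box in $\mathbb Z^d$, satisfying:*

1. *$\|B\|_2=1$, and the eigenvalue $1$ has a positive eigenvector;*
2. *$\|B\|_F^2\le K(L/\ell_d(L))^d$;*
3. *$x^TBx\le(1-\gamma)\|x\|^2$ for every $x$ with at most $n_0/2$ nonzeros, where $\gamma=1/(KL^2)$.*

*Proof of Theorem 7.3.* We may assume $L_0>4K^2$. Put $L=\eta\Lambda$ for a small constant $\eta>0$. If $L<L_0$, it suffices to force $c,r\ge k$. The matrix $\operatorname{diag}(1,\dots,1,1/2)$ of order $k+1$ does so.

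Otherwise, take $B$ from Lemma 7.4, and place its $k$ copies on disjoint boxes. We claim that, for small enough $\eta$,
$$p\le\gamma k/4,\qquad\varepsilon\|B\|_F^2<\gamma/4.\tag{10}$$
The first inequality holds because $p\le\eta^2k/L^2$. For the second, it suffices that $4K^2\varepsilon L^{d+2}<\ell_d(L)^d$. If $\varepsilon L^{d+3}<1$, this follows from $L>4K^2$. If $\varepsilon L^{d+3}\ge1$, then $\ell_d(1/\varepsilon)\le(d+3)\ell_d(L)$, and it follows from $\varepsilon L^{d+2}\le\eta^{d+2}\ell_d(1/\varepsilon)^d$.

Next we show that $\lambda_2(B)\le1-\gamma$. Take an eigenvector $y$ for $\lambda_2(B)$ that is orthogonal to the positive eigenvector. After a possible change of sign, its positive part $y_+$ is nonzero and has at most $n_0/2$ nonzeros. Since $B$ is entrywise nonnegative,
$$(1-\gamma)\|y_+\|^2\ge y_+^TBy_+\ge y_+^TBy=\lambda_2(B)\|y_+\|^2 .$$

Suppose that $c\le n_0k/(4(2d+1))$. Then $|J|\le n_0k/4$, so at most $k/2$ blocks contain more than $n_0/2$ indices of $J$. Let $A_J$ be $A$ with the entries outside $J\times J$ set to zero. Each of those blocks gives $A_J$ at most one eigenvalue above $1-\gamma$, and the other blocks give none. As $A^2\preceq A$,
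$$\|PA\|_F^2\le\operatorname{tr}(PA)=\operatorname{tr}(PA_J)\le(k+p)(1-\gamma)+\frac{\gamma k}2\le k-\frac{\gamma k}4 .$$
But $\Phi_k(M)=k$, and $\varepsilon\tau\le\varepsilon k\|B\|_F^2<\gamma k/4$ by (10). This contradicts (3). Hence $c=\Omega(kL^d)$, and the same holds for $r$ because $A$ is symmetric. ∎

*Proof of Lemma 7.4.* The large entries of $B$ will lie on a coarse mesh of lines and on a finer lattice of points. The lines connect the box. The points keep the top eigenvector from becoming too small between the lines.

**Construction.** For $d=1$, put $a=t=1$. For $d\ge2$, put
$$a=\lfloor\ell_d(L)/(2d^2)\rfloor,\qquad t=\lceil a^{d/(d-1)}\rceil .$$
Let $N=\lfloor L/t\rfloor$ and $\zeta=a^{-d}$. For large $L$ we have $Nt\ge L/2$ and
$$1\le a\le t,\qquad a^d\le t^{d-1}\le2^{d-1}a^d,\qquad\zeta^{2da}\ge1/L,\qquad N^2\ge dL.\tag{11}$$
For $d\ge2$, the third inequality follows from $2d^2a\le\ln L/\ln\ln L$ and $\ln a\le\ln\ln L$.

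Split $\Omega=\{0,\dots,Nt-1\}^d$ into $N^d$ cubic cells of side $t$, with corners $tz$ for $z\in\{0,\dots,N-1\}^d$. Let $F\subseteq\Omega$ consist of the points that have at least $d-1$ coordinates divisible by $t$, or all coordinates divisible by $a$. Each cell contains at most $dt+(2t/a)^d=O(t)$ points of $F$. Thus $|F|=O(L^d/a^d)$.

For $X\subseteq\Omega$, let $Q(X)$ be $2dI$ plus the adjacency matrix of the grid graph induced on $X$, extended by zeros outside $X$. It is positive semidefinite, and $Q(\Omega)$ is positive definite. Let $h(u)\le d(a-1)$ be the grid distance from $u$ to $F$. Define
$$Q=\zeta Q(\Omega)+Q(F),\qquad Y_{uv}=\zeta^{h(u)+h(v)}Q_{uv},$$
$$\nu_u=\sum_vY_{uv},\qquad B_{uv}=\frac{Y_{uv}}{\sqrt{\nu_u\nu_v}} .$$
The matrix $B$ is nonnegative and has the required pattern. It is positive definite because it is congruent to $Q$. Writing $x_u=\sqrt{\nu_u}f_u$, we have
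$$\|x\|^2-x^TBx=\mathcal E(f):=\sum_{\text{grid edges }\{u,v\}}Y_{uv}(f_u-f_v)^2.\tag{12}$$
This form is nonnegative and vanishes for constant $f$, which proves property 1.

**Bound for $\|B\|_F^2$.** If $u\in F$, then $\nu_u\ge Y_{uu}\ge1$. Otherwise $u$ has a neighbor $v$ with $h(v)=h(u)-1$, and $Y_{uv}\ge\zeta^{2h(u)}$. In both cases $\nu_u\ge\zeta^{2h(u)}$, so $B\le Q$ entrywise. Hence
$$\|B\|_F^2=O(\zeta^2L^d+|F|)=O(L^d/a^d),$$
which is property 2.

**Bound for sparse vectors.** We have $\nu_u\le8d$ on $F$ and $\nu_u\le4d\zeta$ elsewhere. By (11), the sum of $\nu_u$ over a cell is $O(t)$. Every grid edge has $Y_{uv}\ge\zeta^{2da}\ge1/L$, and every edge inside $F$ has $Y_{uv}\ge1$.

Let $g_z=f_{tz}$, and let $\bar g$ be the average of these corner values. Adjacent corners are joined by edge-disjoint paths of length $t$ inside $F$. The Laplacian of the grid $\{0,\dots,N-1\}^d$ has spectral gap $4\sin^2\frac\pi{2N}\ge N^{-2}$. By Cauchy–Schwarz along the paths,
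$$\sum_z(g_z-\bar g)^2\le N^2\sum_{\text{edges }\{z,z'\}}(g_z-g_{z'})^2\le tN^2\mathcal E(f).$$
Each point $u$ of cell $z$ is joined to the corner by at most $dt$ edges inside that cell. So $(f_u-g_z)^2$ is at most $dtL$ times the part of $\mathcal E(f)$ inside the cell. Using (11),
$$\Xi:=\sum_z\max_{u\in\text{cell }z}(f_u-\bar g)^2\le2(dtL+tN^2)\mathcal E(f)\le4tN^2\mathcal E(f).$$

Now suppose that $x$ has at most $n_0/2$ nonzeros, where $n_0=|\Omega|$. At least half of the cells contain a zero of $f$, so $N^d\bar g^2\le2\Xi$. Therefore
$$\|x\|^2=\sum_u\nu_uf_u^2\le O(t)\big(2\Xi+2N^d\bar g^2\big)=O(t^2N^2)\,\mathcal E(f)=O(L^2)\,\mathcal E(f).$$
With (12), this is property 3. ∎

**Remark.** Theorem 7.1 also recovers the lower bound for general matrices and arbitrary cores. Take $\delta=1/2$, $\varepsilon\le1/6$ and $s\ge8/\varepsilon$. Then either $\operatorname{rank}(U)>k/\varepsilon$ or the theorem applies, and in both cases $c,r\ge k/(18\varepsilon)$. We have not determined the optimal size exactly at rank $\alpha_sk$, or its optimal dependence on $\delta$ on either side of the threshold.
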